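\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{them}{Theorem}
\newtheorem{lema}{Lemma}
\newtheorem{defn}{Definition}
\newtheorem{rk}{Remark}
\newtheorem{ex}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\EQ}{\widetilde{\mathbb{E}}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\uw}{\underline{w}}
\newcommand{\ow}{\overline{w}}

\begin{document}

\begin{center}
{\bf\Large Exact uniqueness conditions in Epstein-Zin dynamic programming with parameters on opposite sides of one}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent{\bf Abstract}
We study Markov decision processes with Epstein-Zin preferences in which the risk aversion $\gamma$ and the inverse elasticity of intertemporal substitution $\rho$ lie on opposite sides of one. We assume standard compactness and continuity conditions, a growth bound given by a weight function, and positivity and one-step integrability of the best available utility. The per-period utility may be unbounded and arbitrarily close to zero. Firstly, we give a condition on the primitives that is necessary and sufficient for the Bellman equation to have a unique solution of finite weighted norm. Secondly, we derive explicit tests, one of which involves a series whose exponents are best possible. Thirdly, under an additional drift inequality, we show that the Bellman operator is a Banach contraction in a metric equivalent to a weighted supremum distance. Finally, we identify the weakest boundary condition, namely the one equivalent to uniqueness for all larger history-dependent rewards of the same growth.

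\section{Introduction}

An agent with the preferences of Epstein and Zin (1989), which build on Kreps and Porteus (1978), values a stream of per-period utilities $(u_n)$ through the recursion
$$V_n=\left[(1-\beta)u_n^{1-\rho}+\beta\left(\E_nV_{n+1}^{1-\gamma}\right)^{\frac{1-\rho}{1-\gamma}}\right]^{\frac1{1-\rho}},\qquad 0<\rho\ne1,\quad 0<\gamma\neq1.$$
Here $\beta$ is the discount factor, $\gamma$ measures relative risk aversion and $1/\rho$ is the elasticity of intertemporal substitution. The behaviour of the associated Bellman equation depends on the sign of
$$\theta=\frac{1-\gamma}{1-\rho}.$$

Ja\'skiewicz and Nowak (2024) treated four cases with $\theta>0$. They bound the reward $r=(1-\beta)u^{1-\rho}$ by a weight function that satisfies a drift inequality. From the Banach theorem they obtain a unique solution to the Bellman equation, an optimal stationary policy and convergence of value iteration. No boundary condition is needed, that is, the reward does not have to be bounded away from zero. Their method does not cover $\theta<0$, and they doubt that the contraction principle can handle the case $\rho<1<\gamma$. This is the case used in the long-run risk model of Bansal and Yaron (2004).

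The closest uniqueness theorems for $\theta<0$ keep the utility away from the boundary. Marinacci and Montrucchio (2010) use the metric of Thompson (1963), and Ren and Stachurski (2020, 2021) use the fixed point theorem of Du (1990). Ja\'skiewicz and Nowak (2026, Theorem 8) cover both signs of $\theta$ when $u$ lies between two positive constants. Montrucchio and Stanca (2026) allow unbounded consumption in a model without control, and prove uniqueness among utility processes comparable to consumption. Spectral conditions for uncontrolled models were found by Hansen and Scheinkman (2012) and by Borovi\v{c}ka and Stachurski (2020). Peng et al. (2026) give a spectral condition for abstract dynamic programs whose policy operators are dominated by a common discount operator. Bloise and Vailakis (2018) study bounded convex programs. Bloise et al. (2024) show that multiple Bellman solutions can only arise from multiple recursive utilities, and they give sufficient conditions for uniqueness.

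In this paper we determine exactly when the Bellman equation with $\theta<0$ has a unique solution of finite weighted norm. We work in both cases, $\rho<1<\gamma$ and $\gamma<1<\rho$, under assumptions (A1)--(A3) below. These are the counterparts of the assumptions of Ja\'skiewicz and Nowak (2024). They include no convexity and no uniform lower bound on the reward. The results are as follows.
\begin{itemize}
\item Theorem \ref{t1} gives a necessary and sufficient condition for uniqueness. When it holds, value iteration converges pointwise and there is an optimal stationary policy in the sense of Definition \ref{dopt}.
\item Theorem \ref{t2} gives two explicit tests. For example, in a model with bounded rewards it is enough that the $n$-th reward be at least $x_n$, where
$$\sum_n x_n^{(\gamma-1)/(\gamma-\rho)}=\infty.$$
The exponent cannot be lowered. The other test yields uniqueness in a saving problem with Gaussian autoregressive log income.
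\item Theorem \ref{t3} shows that the Banach principle does apply when a second drift inequality holds. The reward may still approach zero.
\item Theorem \ref{t4} finds the weakest boundary condition. It is equivalent to uniqueness for every history-dependent reward that lies between the given reward and a multiple of the weight.
\end{itemize}

Several ideas in the proofs come from elsewhere. Representing an aggregator by an optimal choice of discounting goes back to Geoffard (1996) and Dumas et al. (2000). Tilting the transition law by the continuation value is standard in asset pricing; see Hansen and Scheinkman (2012). Our main step is to apply the first device to the greatest solution and the second to the least one. The form of our criteria was suggested by uniqueness theorems for Laplacians on complete spaces or on spaces whose boundary has zero capacity; see Gaffney (1954) and Huang et al. (2013). The metric in Theorem \ref{t3} is a shifted Thompson metric. Its use of a small multiple of a Lyapunov function follows Hairer and Mattingly (2011).

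Section \ref{model} describes the model and states the theorems, and Section \ref{proofs} proves them. Section \ref{remarks} contains two examples, and Section \ref{concl} concludes.

\section{The decision model and main results}\label{model}

\subsection{Preliminaries}

We use the conventions $0^t=\infty$ and $\infty^t=0$ for $t<0$, and $0\cdot\infty=0$. The zero function is denoted by $\hat0$. For a positive function $\psi$ we put $\|w\|_\psi:=\sup|w|/\psi$.

Let $S$ and $A$ be Borel spaces. Let $\K\subset S\times A$ be a Borel set with non-empty compact sections $A(s)$, and let $g:\K\to\mathbb{R}$. We need three standard facts.
\begin{itemize}
\item[(F1)] Let $g$ be upper semicontinuous. If $s\to A(s)$ is upper semicontinuous, then so is $\max_{a\in A(s)}g(s,a)$. If $s\to A(s)$ is lower semicontinuous, then $\inf_{a\in A(s)}g(s,a)$ is upper semicontinuous (Aliprantis and Border, 2006, Section 17.5).
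\item[(F2)] If $g$ is Borel and upper semicontinuous in $a$, then a Borel selector of $A(\cdot)$ attains the maximum (Brown and Purves, 1973, Corollary 1).
\item[(F3)] For a non-increasing sequence of upper semicontinuous functions on a compact metric space, the limit and the maximum commute (Sch\"al, 1975, Proposition 10.1).
\end{itemize}

\subsection{A model with negative $\theta$}

The state space is $S$, and $A(s)$ is the set of actions available at $s$. The law of motion $q(\cdot|s,a)$ is Feller. This means that
$$Pg(s,a):=\int_Sg(s')q(ds'|s,a)$$
is continuous on $\K$ for every bounded continuous $g$. The per-period utility is $u:\K\to[0,\infty)$, and $\beta\in(0,1)$. We distinguish two cases.

\medskip
\noindent{\bf Case I:} $0<\rho<1<\gamma$.\qquad {\bf Case II:} $0<\gamma<1<\rho$.
\medskip

\noindent In both cases $\theta<0$. Put
$$k:=-\theta,\qquad p:=1+k,\qquad \kappa:=\frac kp=\frac{\gamma-1}{\gamma-\rho}\in(0,1).$$
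For a Borel function $w\ge0$ define
$$r:=(1-\beta)u^{1-\rho},\qquad \M w:=\big(P(w^\theta)\big)^{1/\theta},\qquad H(s,a,w):=r(s,a)+\beta\M w(s,a).$$
The Bellman equation reads
\begin{equation}\label{bell}
v(s)=\sup_{a\in A(s)}\left[r(s,a)+\beta\left(\int_Sv(s')^{1-\gamma}q(ds'|s,a)\right)^{1/\theta}\right]^{\frac1{1-\rho}},\quad s\in S.
\end{equation}
The substitution $w=v^{1-\rho}$ turns it into $w=Tw$, where
$$Tw(s):=\sup_{a\in A(s)}H(s,a,w)\ \mbox{ in Case I},\qquad Tw(s):=\inf_{a\in A(s)}H(s,a,w)\ \mbox{ in Case II}.$$
In both cases we put
$$\ell(s):=T\hat0(s)=(1-\beta)\Big(\sup_{a\in A(s)}u(s,a)\Big)^{1-\rho}.$$
The following assumptions are in force throughout.
\begin{itemize}
\item[(A1)] The sets $A(s)$ are compact. In Case I, the correspondence $s\to A(s)$ and the function $u$ are upper semicontinuous. In Case II, both are continuous and $u>0$.
\item[(A2)] There are a continuous function $\omega:S\to(0,\infty)$ and $\delta\in(0,1)$ such that
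$$r(s,a)\le(1-\delta)\omega(s),\qquad \beta\M\omega(s,a)\le\delta\omega(s),\qquad(s,a)\in\K.$$
\item[(A3)] $\ell>0$ on $S$ and $P\ell^\theta<\infty$ on $\K$. In Case II, $P\ell^\theta$ is also continuous.
\end{itemize}
The factor $1-\delta$ is only a normalisation, since $\omega$ can be rescaled. For $\theta>0$, the hypotheses of Ja\'skiewicz and Nowak (2024) give (A2), with a multiple of their weight or of its power $1/\theta$, and they give $P\ell^\theta<\infty$.

Let $\mathcal B$ be the set of Borel functions $w\ge0$ with $\|w\|_\omega<\infty$. Let $\mathcal U$ be the set of its upper semicontinuous members.

A history is a sequence $h_n=(s_0,a_0,\ldots,s_n)$ with $a_i\in A(s_i)$. A policy $\pi=(\pi_n)$ consists of Borel maps $\pi_n(h_n)\in A(s_n)$. A stationary policy is identified with a Borel selector $f$ of $A(\cdot)$. The law and the expectation induced by $\pi$ and $s_0=s$ are denoted by $\mathbb P^\pi_s$ and $\E^\pi_s$. We write
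$$r_n=r(s_n,a_n),\quad \ell_n=\ell(s_n),\quad\omega_n=\omega(s_n),\quad\widehat\omega_n=\M\omega(s_n,a_n).$$
For a function $W_{n+1}$ of $h_{n+1}$, let $\E_nW_{n+1}$ be its integral in $s_{n+1}$ with respect to $q(\cdot|s_n,a_n)$. Put $\M_nW_{n+1}:=(\E_nW_{n+1}^\theta)^{1/\theta}$. A sequence $(W_n)$ of Borel functions is {\it $\omega$-bounded} if $0\le W_n\le K\omega_n$ for some constant $K$ and all $n$.

\begin{defn}\label{dopt}{\rm
Let $(W_n(h_n))$ be $\omega$-bounded and satisfy $W_n=r_n+\beta\M_nW_{n+1}$ whenever $a_n=\pi_n(h_n)$. Then $W_0^{1/(1-\rho)}$ is a {\it recursive utility} of $\pi$. A policy is {\it optimal} if it has a recursive utility that dominates every recursive utility of every policy.}
\end{defn}

\subsection{Main results for stationary models}

Our conditions involve two auxiliary objects.

A {\it distortion} is a sequence $z=(z_n)$ of Borel functions $z_n(h_{n+1})\ge0$ with $\E_nz_n=1$ for all $(h_n,a_n)$. Put
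$$Z_n:=z_0\cdots z_{n-1}\quad(Z_0=1),\qquad\Lambda_n:=\beta^nZ_n^{1/k}.$$
Let $\Q=\Q^{\pi,z}_s$ be the law of the process when the $n$-th transition $q$ is replaced by $z_nq$, and let $\EQ$ be its expectation. On $\mathcal F_n:=\sigma(h_n)$, the measure $\Q$ has density $Z_n$ with respect to $\mathbb P^\pi_s$.

A {\it discount schedule} is a sequence $1=F_0\ge F_1\ge\cdots\ge0$ in which $F_{n+1}$ is a Borel function of $(h_n,a_n)$.

To these objects we attach the additive costs
\begin{align*}
J(s,\pi,z)&:=\EQ\sum_{n\ge0}\Lambda_nr_n,\\
I(s,\pi,F)&:=\E_s^\pi\sum_{n\ge0}\beta^{\theta n}\left[r_n^\theta(F_n-F_{n+1})^p+\omega_n^\theta F_n^p\right].
\end{align*}

\begin{defn}{\rm Fix $s$ and $\pi$. In Case I, $z$ is {\it admissible} if $\sup_{\pi'}J(s,\pi',z)<\infty$, and $F$ is {\it admissible} if $I(s,\pi,F)<\infty$. In Case II, $z$ is {\it admissible} if $J(s,\pi,z)<\infty$, and $F$ is {\it admissible} if $\sup_{\pi'}I(s,\pi',F)<\infty$.}
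\end{defn}

Consider the following two conditions.
\begin{itemize}
\item[(C1)] For all $s$, $\pi$ and all admissible $z$ and $F$, we have $F_n\to0$ $\Q$-a.s.
\item[(C2)] For all $s$, $\pi$ and every admissible $z$, we have $\sum_n(\Lambda_n\widehat\omega_n)^\theta=\infty$ $\Q$-a.s.
\end{itemize}

\begin{them}\label{t1}
Consider Case I or II under (A1)--(A3). The operator $T$ has a fixed point in $\mathcal B$. This fixed point is unique if and only if (C1) holds, and (C2) implies (C1). Under (C1), the fixed point $w_*$ has the following properties.\\
$(a)$ $w_*\in\mathcal U$, and $w_*$ is continuous in Case II. Moreover, $T^nw\to w_*$ pointwise for every $w\in\mathcal U$, in particular for $w=\hat0$.\\
$(b)$ $v_*:=w_*^{1/(1-\rho)}$ is the only solution $v$ of (\ref{bell}) with $v^{1-\rho}\in\mathcal B$.\\
$(c)$ Some Borel selector $f_*$ attains the supremum in (\ref{bell}) for $v=v_*$.\\
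$(d)$ The policy $f_*$ is optimal, with recursive utility $v_*$.
\end{them}

\begin{rk}{\rm Condition (C1) does not refer to any solution of (\ref{bell}), and it depends only on whether the costs are finite. Hence, among models satisfying (A1)--(A3), uniqueness is unaffected when $u$ is multiplied by a function lying between two positive constants.}
\end{rk}

The next result gives tests that involve no distortions. Put
$$d(s,a):=\left(\frac{r(s,a)}{\omega(s)}\right)^{\kappa}+\left(\frac{\ell(s)}{\omega(s)}\right)^{k},\qquad d_n:=d(s_n,a_n).$$
The first term measures the reward that is received. The second measures the reward that is available, and it matters only in Case I.
\begin{itemize}
\item[(B1)] For all $s$, $\pi$ and $L>0$,
$$\liminf_{n\to\infty}\ \beta^{\theta n}\,\E_s^\pi\left[\ell_n^\theta\,;\ d_0+\cdots+d_{n-1}\le L\right]=0.$$
\item[(B2)] There are a finite Borel function $\psi\ge\ell^\theta$ and constants $\epsilon>0$, $c\ge0$ with $c\beta^\theta<1$ such that $P\psi(s,a)\le c\psi(s)$ whenever $d(s,a)<\epsilon$.
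\end{itemize}
In particular, (B1) holds if for all $s$ and $\pi$ there are numbers $\epsilon_n\ge0$ such that
\begin{equation}\label{series}
d_n\ge\epsilon_n\quad\mathbb P^\pi_s\mbox{-a.s.}\qquad\mbox{and}\qquad\sum_n\epsilon_n=\infty.
\end{equation}

\begin{them}\label{t2}
$(a)$ Consider Case I or II under (A1)--(A3). Each of (B1) and (B2) implies (C2), and hence assertions $(a)$--$(d)$ of Theorem \ref{t1}.\\
$(b)$ Fix $\beta$ and the parameters $\rho,\gamma$ of Case I or II. Let $(x_n)$ and $(y_n)$ be non-increasing sequences with $0\le x_n\le y_n\le1-\beta$ and $y_n>0$. In Case II let $x_n=y_n$. Suppose that
$$\sum_n(x_n^\kappa+y_n^k)<\infty.$$
Then there is a countable model satisfying (A1)--(A3) with $\omega\equiv1$ in which $T$ has two bounded fixed points, although $r_n\ge x_{m+n}$ and $\ell_n\ge y_{m+n}$ a.s.\ under every policy. Here $m$ depends only on the initial state.
\end{them}

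By part $(b)$, test (\ref{series}) becomes false if the exponent $\kappa$ in $d$ is lowered. In Case I the same is true of the exponent $k$.

We now turn to the contraction property. It requires a drift inequality on all of $\K$.
\begin{itemize}
\item[(B3)] There are a finite continuous function $\psi\ge\ell^\theta$ and constants $b>0$, $c\ge0$ with $c\beta^\theta<1$ such that
$$P\psi(s,a)\le c\psi(s)+bP\omega^\theta(s,a),\qquad(s,a)\in\K.$$
\end{itemize}
Define
$$\eta:=\frac{(1+\delta)^\theta-2^\theta}{b}>0,\qquad g:=\eta\psi-(1+\delta)^\theta\omega^\theta,\qquad\nu:=\frac{1+\eta c\beta^\theta}{1+\eta}<1.$$
On the set $\mathcal X:=\{w\in\mathcal U:\ell\le w\le\omega\}$ put
$$D(w_1,w_2):=\sup_{s\in S}\left|\log\frac{w_1(s)^\theta+g(s)}{w_2(s)^\theta+g(s)}\right|.$$

\begin{them}\label{t3}
Consider Case I or II under (A1)--(A3) and (B3).\\
$(a)$ $D$ is a complete metric on $\mathcal X$, and
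$$\eta D(w_1,w_2)\le\|w_1^\theta-w_2^\theta\|_\psi\le(1+\eta)D(w_1,w_2).$$
$(b)$ The mapping $T:\mathcal X\to\mathcal X$ is a contraction with modulus $\nu$.\\
$(c)$ Assertions $(a)$--$(d)$ of Theorem \ref{t1} hold, and for $n\ge1$
$$\|(T^n\hat0)^\theta-v_*^{1-\gamma}\|_\psi\le(1+\eta)\log(1+1/\eta)\,\nu^{n-1}.$$
\end{them}

\begin{rk}{\rm If $\ell\ge m\omega$ for some $m>0$, then (B3) holds with $\psi=(m\omega)^\theta$, $c=0$ and $b=m^\theta$. This includes utilities lying between two positive constants. Example \ref{ex1} shows that (B3) can hold when no weight satisfying (A2) obeys such a bound.}
\end{rk}

\subsection{An extension to history-dependent rewards}

A boundary condition is a lower bound on the reward, so it survives when the reward is raised. We therefore ask which $r$ guarantee uniqueness for all larger rewards.

A {\it majorant} of $r$ is an $\omega$-bounded sequence $r'=(r'_n(h_n,a_n))$ with $r'_n\ge r_n$. In Case I its Bellman system is
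\begin{equation}\label{sys}
W_n(h_n)=\sup_{a_n\in A(s_n)}\left[r'_n+\beta\M_nW_{n+1}\right]\quad\mbox{for all $n$ and $h_n$}.
\end{equation}
In Case II the supremum is replaced by the infimum.

\begin{them}\label{t4}
Consider Case I or II under (A1)--(A3). Condition (C2) holds if and only if, for every majorant of $r$, system (\ref{sys}) has at most one $\omega$-bounded solution.
\end{them}

\section{Proofs of Theorems \ref{t1}--\ref{t4}}\label{proofs}

We begin with the extreme fixed points, which are obtained by a standard monotone iteration.

\begin{lema}\label{l1}
$(a)$ $T$ maps $\mathcal U$ into itself. We have $T^n\hat0\uparrow\uw$ and $T^n\omega\downarrow\ow$, where $\uw$ and $\ow$ are fixed points of $T$ and $\ell\le\uw\le\ow\le\omega$. The function $\ow$ is upper semicontinuous. In Case II, $\uw$ is lower semicontinuous.\\
$(b)$ $\limsup_nT^n(K\omega)\le\ow$ for every $K\ge1$. Every fixed point in $\mathcal B$ lies between $\uw$ and $\ow$.\\
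$(c)$ A Borel selector attains the optimum in $Tw$ for $w=T^n\hat0$ and $w=T^n\omega$, for $w=\ow$ in Case I, and for $w=\uw$ in Case II.
\end{lema}

\noindent{\bf Proof}\ \
Since $q$ is Feller, $P$ preserves lower semicontinuity of $[0,\infty]$-valued functions. Hence $H(\cdot,\cdot,w)$ is upper semicontinuous for $w\in\mathcal U$. Then $Tw\in\mathcal U$ by (F1) and (A2).

In Case II, $\ell$ is continuous. Let $w\in\mathcal B$ be continuous with $w\ge\ell$. Both $Pw^\theta$ and $P(\ell^\theta-w^\theta)$ are lower semicontinuous, and their sum is finite and continuous. So $Pw^\theta$, $H(\cdot,\cdot,w)$ and $Tw$ are continuous. Thus all iterates $T^n\hat0$ and $T^n\omega$ are continuous in this case.

The operator $T$ is monotone and $T\omega\le\omega$, so both sequences of iterates are monotone. For $n\ge1$ they are bounded below by $\ell$. By (A3) and dominated convergence,
$$H(s,a,T^n\hat0)\uparrow H(s,a,\uw),\qquad H(s,a,T^n\omega)\downarrow H(s,a,\ow).$$
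Suprema commute with increasing limits, and infima commute with decreasing limits. The other two interchanges follow from (F3). This proves $(a)$, and $(c)$ follows from (F2).

By (A2), $T^n(K\omega)\le K_n\omega$ with $K_n=1+\delta^n(K-1)$. Also $T(Kw)\le KTw$ for $K\ge1$. Therefore $T^{n+m}(K\omega)\le K_nT^m\omega$, which gives the first claim in $(b)$. A fixed point $w\le K\omega$ satisfies $T^n\hat0\le w\le T^n(K\omega)$, which gives the second. $\Box$

\medskip
Two elementary inequalities are used repeatedly. Let $x\ge0$, $y>0$ and $F\ge F'\ge0$. Convexity of $t\to t^p$ gives
\begin{equation}\label{cvx}
F^p(x+y)^\theta\le x^\theta(F-F')^p+y^\theta(F')^p,
\end{equation}
with equality when $F'=Fy/(x+y)$.

Next, let $W>0$ be a finite function of $h_{n+1}$ with $\E_nW^\theta<\infty$. H\"older's inequality gives $1=\E_nz_n\le(\E_nz_n^{1/\kappa}W)^\kappa(\E_nW^\theta)^{1/p}$. Since $1/\kappa=1+1/k$, it follows that
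\begin{equation}\label{hol}
\Lambda_n\,\beta\M_nW\le\EQ_n[\Lambda_{n+1}W],\qquad\mbox{where }\EQ_nX:=\E_n[z_nX].
\end{equation}
Equality holds when $z_n=W^\theta/\E_nW^\theta$.

From now on we write $\E$ for $\E_s^\pi$. An event in $\mathcal F_n$ that is $\mathbb P_s^\pi$-null is also $\Q$-null. The following comparison principle is the main tool.

\begin{lema}\label{l2}
Let $K\ge1$ and let $r'$ be a majorant of $r$ with $r'_n\le K\omega_n$. Let $U_n$ and $V_n$ be Borel functions of $h_n$ with values in $[\ell_n/K,K\omega_n]$. Define a discount schedule and a distortion by
$$\lambda_n:=\frac{r'_n}{r'_n+\beta\M_nU_{n+1}},\qquad F_{n+1}:=(1-\lambda_n)F_n,\qquad z_n:=\frac{V_{n+1}^\theta}{\E_nV_{n+1}^\theta}.$$
Fix $s$ and $\pi$. Consider the following inequalities, required $\mathbb P^\pi_s$-a.s.\ for all $n$:
\begin{align}
U_n&\le r'_n+\beta\M_nU_{n+1},\label{sub}\\
V_n&\ge r'_n+\beta\M_nV_{n+1}.\label{super}
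\end{align}
$(a)$ If (\ref{sub}) holds, then
$$\E\sum_n\beta^{\theta n}\left[(r'_n)^\theta(F_n-F_{n+1})^p+\omega_n^\theta F_n^p\right]\le CU_0(s)^\theta,$$
where $C$ depends only on $K$, $\delta$ and $\theta$.\\
$(b)$ If (\ref{super}) holds, then $J(s,\pi,z)\le V_0(s)$.\\
$(c)$ If both hold and $F_n\to0$ $\Q$-a.s., then $U_0(s)\le V_0(s)$.
\end{lema}

\noindent{\bf Proof}\ \
By (A3), $\lambda_n$ and $z_n$ are well defined.

$(a)$ Put
$$e_n=\E[\beta^{\theta n}(r'_n)^\theta(F_n-F_{n+1})^p],\quad x_n=\E[\beta^{\theta n}U_n^\theta F_n^p],\quad b_n=\E[\beta^{\theta n}\omega_n^\theta F_n^p].$$
By (\ref{sub}) and the equality case of (\ref{cvx}), we have $x_n\ge e_n+x_{n+1}$. Hence $\sum_ne_n\le x_0=U_0(s)^\theta$ and $b_n\le K^kx_n\le K^kx_0$.

Let $L=2K/(1-\delta)$ and $L'=K+\delta L<L$. By (A2), $r'_n+\beta L\widehat\omega_n\le L'\omega_n$. Applying (\ref{cvx}) with $x=r'_n$ and $y=\beta L\widehat\omega_n$, we get $(L')^\theta b_n\le e_n+L^\theta b_{n+1}$. Summation gives
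$$\big((L')^\theta-L^\theta\big)\sum_{n<N}b_n\le x_0+L^\theta b_N\le(1+L^\theta K^k)x_0.$$
Since $(L')^\theta>L^\theta$, this proves $(a)$.

$(b)$ By (\ref{super}) and the equality case of (\ref{hol}), we have $\Lambda_nV_n\ge\Lambda_nr_n+\EQ_n[\Lambda_{n+1}V_{n+1}]$. Iterating this inequality proves $(b)$.

$(c)$ By the definition of $z_n$,
$$\frac{\M_nV_{n+1}}{\M_nU_{n+1}}=\left(\frac{\E_nU_{n+1}^\theta}{\E_nV_{n+1}^\theta}\right)^{1/k}=\left(\EQ_n\Big[\Big(\frac{V_{n+1}}{U_{n+1}}\Big)^k\Big]\right)^{1/k}.$$
Let $\zeta_n=\min\{1,V_n/U_n\}$ and $j=\min\{1,k\}$. Dividing (\ref{super}) by (\ref{sub}) and using monotonicity of power means, we obtain
$$\zeta_n\ge\lambda_n+(1-\lambda_n)\big(\EQ_n\zeta_{n+1}^j\big)^{1/j}.$$
Concavity of $t\to t^j$ now gives $1-\zeta_n^j\le(1-\lambda_n)\EQ_n[1-\zeta_{n+1}^j]$. Thus $1-\zeta_0^j\le\EQ F_n\to0$, and so $\zeta_0=1$. $\Box$

\medskip
The next lemma relates admissibility to the extreme fixed points.

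\begin{lema}\label{l3}
Fix $s$ and $\pi$.\\
$(a)$ Let $z$ be admissible. Then $A_n:=\EQ[\Lambda_n\uw(s_n)]$ is bounded, and $A_n\to0$ in Case II. Moreover, $\sum_n\Lambda_nr_n$ and $\sup_n\Lambda_n\uw(s_n)$ are finite $\Q$-a.s.\\
$(b)$ Let $F$ be admissible. Then $B_n:=\E[\beta^{\theta n}F_n^p\,\ow(s_n)^\theta]$ is bounded, and $B_n\to0$ in Case I.
\end{lema}

\noindent{\bf Proof}\ \
$(a)$ Let $\sigma$ be a stopping time and let $N\ge1$. In Case II put $\pi'=\pi$. In Case I let $\pi'$ follow $\pi$ before time $\sigma$. At time $\sigma+i$, for $0\le i<N$, let it use the selector of Lemma \ref{l1}$(c)$ for $T^{N-i-1}\hat0$. In both cases, under $\pi'$,
$$T^{N-i}\hat0(s_{\sigma+i})\le H(s_{\sigma+i},a_{\sigma+i},T^{N-i-1}\hat0),\qquad0\le i<N.$$
Since $H(s,a,\hat0)=r(s,a)$, repeated use of (\ref{hol}) gives
$$\EQ\big[\Lambda_\sigma T^N\hat0(s_\sigma);\sigma<\infty\big]\le\EQ^{\pi'}\sum_{n\ge\sigma}\Lambda_nr_n.$$
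By admissibility, the right-hand side is at most a constant $C$ that does not depend on $\sigma$ or $N$. Let $N\to\infty$. The choice $\sigma=n$ gives $A_n\le C$. In Case II it also bounds $A_n$ by a tail of the convergent series $J(s,\pi,z)$. The choice $\sigma=\inf\{n:\Lambda_n\uw(s_n)>L\}$ gives $\Q(\sigma<\infty)\le C/L$. Finally, $\sum_n\Lambda_nr_n$ is finite a.s.\ because it has finite mean.

$(b)$ Fix $n$ and $N$. In Case I put $\pi'=\pi$. In Case II let $\pi'$ follow $\pi$ before time $n$ and use the selector for $T^{N-i-1}\omega$ at time $n+i$. Under $\pi'$,
$$T^{N-i}\omega(s_{n+i})\ge H(s_{n+i},a_{n+i},T^{N-i-1}\omega),\qquad 0\le i<N.$$
Repeated use of (\ref{cvx}) shows that $\E[\beta^{\theta n}F_n^p\,(T^N\omega(s_n))^\theta]$ is at most
$$\E_s^{\pi'}\left[\sum_{i=n}^{n+N-1}\beta^{\theta i}r_i^\theta(F_i-F_{i+1})^p+\beta^{\theta(n+N)}\omega_{n+N}^\theta F_{n+N}^p\right].$$
This does not exceed the sum of the terms of $I(s,\pi',F)$ with index at least $n$. Letting $N\to\infty$ proves both claims. $\Box$

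\begin{lema}\label{l4}
$(a)$ Assume (C2), and let $z$ be admissible for $s$ and $\pi$. If a discount schedule satisfies $\E\sum_n\beta^{\theta n}\omega_n^\theta F_n^p<\infty$, then $F_n\to0$ $\Q$-a.s.\\
$(b)$ If (C2) fails, then there are $s$, $\pi$, $z$ and $R>0$ such that $\Q(\tau=\infty)>0$, where $\tau:=\inf\{n:\Sigma_n>R\}$ and
$$\Sigma_n:=\sum_{i\le n}\left[\Lambda_ir_i+(\Lambda_i\widehat\omega_i)^\theta\right]+\max_{i\le n}\Lambda_i\uw(s_i).$$
\end{lema}

\noindent{\bf Proof}\ \
We have $\Lambda_n^\theta=\beta^{\theta n}/Z_n$ and $\widehat\omega_n^\theta=\E_n\omega_{n+1}^\theta$. Hence
$$\EQ\sum_nF_{n+1}^p(\Lambda_n\widehat\omega_n)^\theta\le\E\sum_n\beta^{\theta n}F_{n+1}^p\omega_{n+1}^\theta<\infty.$$
The sequence $(F_n)$ is monotone, so (C2) forces its limit to vanish $\Q$-a.s. Part $(b)$ follows from Lemma \ref{l3}$(a)$. $\Box$

\medskip
\noindent{\bf Proof of Theorem \ref{t1}}\ \
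By Lemma \ref{l1}, a fixed point exists, and it is unique exactly when $\uw=\ow$. By Lemma \ref{l4}$(a)$, (C2) implies (C1).

Assume (C1). Apply Lemma \ref{l2} with $r'=r$, $U_n=\ow(s_n)$ and $V_n=\uw(s_n)$. Let $f$ be the selector of Lemma \ref{l1}$(c)$ for $\ow$ in Case I and for $\uw$ in Case II. In Case I, (\ref{sub}) holds under $f$ and (\ref{super}) holds under every policy. In Case II, (\ref{sub}) holds under every policy and (\ref{super}) holds under $f$. By Lemma \ref{l2}$(a)$ and $(b)$, both $F$ and $z$ are admissible for $s$ and $f$, whatever the state $s$. Now (C1) and Lemma \ref{l2}$(c)$ give $\ow(s)\le\uw(s)$.

Conversely, assume $\uw=\ow=:w$, and let $z$ and $F$ be admissible. Since $\kappa+\theta/p=0$, we have
$$Z_nF_n=\big(Z_n\Lambda_nw(s_n)\big)^\kappa\big(\beta^{\theta n}F_n^pw(s_n)^\theta\big)^{1/p}.$$
H\"older's inequality gives $\EQ F_n\le A_n^\kappa B_n^{1/p}$. By Lemma \ref{l3}, one factor is bounded and the other tends to zero. As $(F_n)$ is monotone, (C1) follows.

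Assertions $(a)$--$(c)$ follow from Lemma \ref{l1} and the equality $\uw=\ow=w_*$. The sequence $W_n=w_*(s_n)$ shows that $v_*$ is a recursive utility of $f_*$. Let $(W_n)$ be as in Definition \ref{dopt} for an arbitrary policy, with $W_n\le K\omega_n$. Backward induction gives $W_0\le T^n(K\omega)$ in Case I and $W_0\ge T^n\hat0$ in Case II. Letting $n\to\infty$, we get $W_0^{1/(1-\rho)}\le v_*$ in both cases. This proves $(d)$. $\Box$

\medskip
\noindent{\bf Proof of Theorem \ref{t2}}\ \
$(a)$ Suppose that (C2) fails, and take $s,\pi,z,R,\tau$ from Lemma \ref{l4}$(b)$. By (A2), $\omega_n^\theta\le\beta^\theta\widehat\omega_n^\theta$. So $\sum_n(\Lambda_n\omega_n)^{-k}\le\beta^\theta R$ on $\{\tau=\infty\}$. On this event, H\"older's inequality and the bound $\Lambda_n\ell_n\le R$ give
$$\sum_nd_n=\sum_n\left[\frac{(\Lambda_nr_n)^\kappa}{(\Lambda_n\omega_n)^\kappa}+\frac{(\Lambda_n\ell_n)^k}{(\Lambda_n\omega_n)^k}\right]\le R^\kappa(\beta^\theta R)^{1/p}+\beta^\theta R^{k+1}=:L.$$
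On $\{\tau>n\}$, the bound $\Lambda_n\ell_n\le R$ reads $Z_n\le R^k\beta^{\theta n}\ell_n^\theta$. Hence
\begin{equation}\label{qb}
\Q(\Gamma\cap\{\tau=\infty\})\le R^k\beta^{\theta n}\,\E[\ell_n^\theta;\Gamma]\qquad\mbox{for every }\Gamma\in\mathcal F_n.
\end{equation}
Under (B1), take $\Gamma=\{d_0+\cdots+d_{n-1}\le L\}$. Then (\ref{qb}) gives $\Q(\tau=\infty)=0$, a contradiction.

Under (B2), fix positive integers $N$ and $K$. For $n>N$ put
$$\Gamma_n=\{\psi(s_N)\le K,\ d_i<\epsilon\mbox{ for }N\le i<n\}.$$
Then $\E[\ell_n^\theta;\Gamma_n]\le\E[\psi(s_n);\Gamma_n]\le Kc^{n-N}$. Since $c\beta^\theta<1$, (\ref{qb}) shows that $\{\tau=\infty\}\cap\bigcap_{n>N}\Gamma_n$ is $\Q$-null. But $d_n\to0$ on $\{\tau=\infty\}$, so these countably many null sets cover $\{\tau=\infty\}$. This is again a contradiction.

$(b)$ Put
$$\mu_n=x_n^\kappa+y_n^k,\qquad t_n=\sum_{i\ge n}\mu_i,\qquad\alpha_n=\beta^k\mu_{n+1}/\mu_n\in(0,1).$$
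Let $S=\{0,1,2,\ldots\}\cup\{*\}$ with the discrete topology. The state $*$ is absorbing and has reward $1-\beta$. In state $n$, action 1 has reward $x_n$. It leads to $n+1$ with probability $\alpha_n$ and to $*$ otherwise. In Case I only, there is also action 2, which has reward $y_n$ and leads to $n+1$. Assumptions (A1)--(A3) hold with $\omega\equiv1$ and $\delta=\beta$, and the stated bounds on $r_n$ and $\ell_n$ are clear.

Define $U(*)=V(*)=1$ and
$$U(n)=\beta\left(\frac{\mu_n}{t_n}\right)^{1/k},\qquad V(n)=\mu_n^{1/k}\left(t_n+\frac1{1-\beta}\right).$$
We have $PU^\theta(n,1)\le t_{n+1}/\mu_n+1=t_n/\mu_n$, so $\beta\M U(n,1)\ge U(n)$. Thus $U\le TU$. Together with $U\le1$, this gives $U\le\ow$.

Next, $x_n\le\mu_n^{1+1/k}$ and $y_n\le\mu_n^{1/k}\le(1-\beta)V(n)$. Therefore
$$H(n,1,V)\le x_n+\beta\alpha_n^{-1/k}V(n+1)\le V(n),\qquad H(n,2,V)=y_n+\beta V(n+1)\le V(n).$$
Thus $TV\le V$, which gives $\uw\le V$. Since $t_n\to0$, we have $U(n)/V(n)\to\infty$. Hence $\uw\ne\ow$. $\Box$

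\medskip
\noindent{\bf Proof of Theorem \ref{t3}}\ \
$(a)$ For $w\in\mathcal X$ we have $\omega^\theta\le w^\theta\le\psi$, and so
\begin{equation}\label{two}
\eta\psi\le w^\theta+g\le(1+\eta)\psi.
\end{equation}
The two inequalities in $(a)$ follow from the mean value theorem for the logarithm. The functions $w^\theta/\psi$, $w\in\mathcal X$, are exactly the lower semicontinuous functions between $\omega^\theta/\psi$ and $\ell^\theta/\psi$. This class is closed under uniform limits, so $D$ is complete.

$(b)$ By Lemma \ref{l1}, $T$ maps $\mathcal X$ into itself. Fix $(s,a)\in\K$ and omit these arguments. Put $t_0=P\omega^\theta$ and $\phi(t)=(r+\beta t^{1/\theta})^\theta$ for $t>0$. Then $H(s,a,w)^\theta=\phi(Pw^\theta)$ and
$$\phi'(t)=\beta\big(rt^{1/k}+\beta\big)^{-p}\in(0,\beta^\theta].$$
In particular, $\phi$ is concave. By (A2), $\phi(t_0)\ge\omega^\theta$ and $\phi(2^\theta t_0)\ge(1+\delta)^\theta\omega^\theta$.

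Let $t\ge t_0$. The definition of $\eta$ and (B3) give
$$0<t+Pg=(t-2^\theta t_0)+\eta(P\psi-bt_0)\le(t-2^\theta t_0)+\eta c\psi.$$
By concavity and the bound on $\phi'$,
$$\phi'(t)(t+Pg)\le\phi(t)-\phi(2^\theta t_0)+\eta c\beta^\theta\psi\le\phi(t)+g-\eta(1-c\beta^\theta)\psi.$$
If $\phi(t)\le\psi$, then $0<\phi(t)+g\le(1+\eta)\psi$, and the last expression is at most $\nu(\phi(t)+g)$. Consequently, for $t\ge t_0$, the quantity
$$\Theta_{s,a}(t):=\log\big(\min\{\phi(t),\psi(s)\}+g(s)\big)$$
is Lipschitz with constant $\nu$ as a function of $\log(t+Pg)$.

Let $w_1,w_2\in\mathcal X$. Positivity of $P$ gives
$$|\log(Pw_1^\theta+Pg)-\log(Pw_2^\theta+Pg)|\le D(w_1,w_2).$$
Hence $|\Theta_{s,a}(Pw_1^\theta)-\Theta_{s,a}(Pw_2^\theta)|\le\nu D(w_1,w_2)$. Now $(Tw)^\theta\le\ell^\theta\le\psi$, so the truncation at $\psi$ does not change the optimum over $a$. Thus $\log(Tw(s)^\theta+g(s))$ equals $\inf_a\Theta_{s,a}(Pw^\theta)$ in Case I and $\sup_a\Theta_{s,a}(Pw^\theta)$ in Case II. It follows that $D(Tw_1,Tw_2)\le\nu D(w_1,w_2)$.

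$(c)$ Both $\ell=T\hat0$ and $\omega$ belong to $\mathcal X$. By the Banach theorem their iterates have a common limit, so $\uw=\ow$ and Theorem \ref{t1} applies. By (\ref{two}), the diameter of $\mathcal X$ is at most $\log(1+1/\eta)$. The error bound now follows from $(a)$, $(b)$ and the identity $w_*^\theta=v_*^{1-\gamma}$. $\Box$

\medskip
\noindent{\bf Proof of Theorem \ref{t4}}\ \
{\it Sufficiency.} Assume (C2), and let $W$ and $W'$ be $\omega$-bounded solutions of (\ref{sys}). Both are at least $\ell_n$, because $r'\ge r$. Fixing an initial part of the history yields a system of the same type. So it is enough to show that $W_0(s)\le W'_0(s)$ for every $s$.

Fix $\epsilon>0$ and put $\epsilon_n=2^{-n}\epsilon$. Choose a policy $\pi$ such that, $\mathbb P^\pi_s$-a.s.,
\begin{align*}
r'_n+\beta\M_nW_{n+1}&\ge e^{-\epsilon_{n+1}}W_n&&\mbox{in Case I},\\
r'_n+\beta\M_nW'_{n+1}&\le e^{\epsilon_{n+1}}W'_n&&\mbox{in Case II}.
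\end{align*}
Such a policy is constructed by induction on $n$. The pairs $(h_n,a_n)$ satisfying the inequality form a Borel set with non-empty sections. By the Jankov-von Neumann theorem this set has a universally measurable selector (Bertsekas and Shreve, 1978, Proposition 7.49). The law of $h_n$ depends only on $\pi_0,\ldots,\pi_{n-1}$. Changing the selector on a null set of this law gives a feasible Borel map $\pi_n$.

In Case I put $U_n=e^{-\epsilon_n}W_n$ and $V_n=W'_n$. In Case II put $U_n=W_n$ and $V_n=e^{\epsilon_n}W'_n$. Since $\epsilon_n=2\epsilon_{n+1}$, both (\ref{sub}) and (\ref{super}) hold under $\pi$. In Case I, (\ref{super}) holds under every policy. By Lemma \ref{l2}$(b)$, the distortion $z$ is admissible. By Lemmas \ref{l2}$(a)$ and \ref{l4}$(a)$, $F_n\to0$ $\Q$-a.s. Lemma \ref{l2}$(c)$ then gives $W_0(s)\le e^\epsilon W'_0(s)$. It remains to let $\epsilon\to0$.

\smallskip
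{\it Necessity.} Suppose that (C2) fails, and take $s,\pi,z,R,\tau$ from Lemma \ref{l4}$(b)$. We construct a majorant with two solutions.

Consider the histories that start at $s$ and are consistent with $\pi$, and evaluate $\Sigma_n$ at $a_n=\pi_n(h_n)$. Call such a history {\it inner} if $\Sigma_n\le R$. Call it an {\it exit} history if $\Sigma_{n-1}\le R<\Sigma_n$. All other histories, consistent or not, are {\it outer}. The history $h_0=s$ is inner.

At exit histories put $r'_n=r_n+\omega_n$. In Case II, at inner histories, put $r'_n=r_n+2\omega_n$ for $a_n\ne\pi_n(h_n)$. In all other situations put $r'_n=r_n$.

Let $\mathcal W$ be the set of Borel sequences $W$ such that
\begin{itemize}
\item $W_n=\uw(s_n)$ at outer histories,
\item $W_n=\uw(s_n)+\omega_n$ at exit histories,
\item $\uw(s_n)\le W_n\le2\omega_n$ at inner histories.
\end{itemize}
All successors of exit and outer histories are outer, and $T\uw=\uw$. Hence every $W\in\mathcal W$ satisfies (\ref{sys}) at these histories. At an inner history, for $a_n=\pi_n(h_n)$, we have
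$$H(s_n,a_n,\uw)\le r_n+\beta\M_nW_{n+1}\le2\omega_n,$$
while every other action leads to outer histories. So in both cases the right-hand side of (\ref{sys}) at an inner history equals
$$(GW)_n:=\max\{\uw(s_n),\ r_n+\beta\M_nW_{n+1}\},\qquad a_n=\pi_n(h_n).$$
Put $GW=W$ at the other histories. The map $G:\mathcal W\to\mathcal W$ is monotone, and by (A3) it is continuous along monotone sequences. Iterating it from the least and from the greatest element of $\mathcal W$, we obtain solutions $W^-$ and $W^+$ of (\ref{sys}). We distinguish them by means of
$$y_n(W):=\E[\beta^{\theta n}W_n^\theta;\tau>n].$$

We first show that $y_n(W^+)\to0$. Put $m_n=\E[\beta^{\theta n}\omega_n^\theta;\tau\ge n]$. Since $Z_n>0$ on $\{\tau>n\}$,
$$\sum_{n\ge1}m_n=\beta^\theta\,\EQ\sum_{n<\tau}(\Lambda_n\widehat\omega_n)^\theta\le\beta^\theta R.$$
We have $(GW)_n\ge\beta\M_nW_{n+1}$ at inner histories and $W_{n+1}\ge\omega_{n+1}$ at exit histories. Hence $y_n(GW)\le m_{n+1}+y_{n+1}(W)$. The greatest element $W^0$ of $\mathcal W$ satisfies $y_n(W^0)\le m_n$. Therefore $y_n(G^NW^0)\le\sum_{i>n}m_i+m_{n+N}$. Monotone convergence gives $y_n(W^+)\le\sum_{i>n}m_i\to0$.

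We now bound $y_n(W^-)$ from below. Let $Y_n$ be the density on $\mathcal F_n$ of the measure $\Q(\,\cdot\,\cap\{\tau=\infty\})$ with respect to $\mathbb P_s^\pi$. Then $(Y_n)$ is a $\mathbb P^\pi_s$-martingale, $0\le Y_n\le Z_n$, and $Y_n=0$ on $\{\tau\le n\}$. On $\{\tau\ge n\}$ put
$$X_n=\beta^{-n}Y_n^{1/\theta}\ge1/\Lambda_n,\qquad R_n=2R-\sum_{i<n}\Lambda_ir_i\in[R,2R].$$
Consider the following property of $W\in\mathcal W$:
\begin{equation}\label{inv}
W_n\le R_nX_n\quad\mathbb P^\pi_s\mbox{-a.s.\ on }\{\tau\ge n\},\mbox{ for all }n.
\end{equation}
On $\{\tau=n\}$ the inequality is trivial, since $X_n=\infty$ there. On $\{\tau>n\}$ we have $\uw(s_n)\le R/\Lambda_n\le R_nX_n$. So the least element of $\mathcal W$ satisfies (\ref{inv}).

Suppose that $W$ satisfies (\ref{inv}). On $\{\tau>n\}$, the martingale property and the $\mathcal F_n$-measurability of $R_{n+1}$ give $\beta\M_nW_{n+1}\le R_{n+1}X_n$. Hence
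$$r_n+\beta\M_nW_{n+1}\le(\Lambda_nr_n+R_{n+1})X_n=R_nX_n.$$
Thus $G$ preserves (\ref{inv}), and $W^-$ satisfies it. Consequently, for all $n$,
$$y_n(W^-)\ge(2R)^\theta\,\E Y_n=(2R)^\theta\,\Q(\tau=\infty)>0.$$
This shows that $W^-\ne W^+$. $\Box$

\section{Remarks on boundary conditions and on recursive utilities}\label{remarks}

\subsection{A saving problem with Gaussian shocks}

In the following model even the best available reward is not bounded below by a multiple of any weight satisfying (A2).

\begin{ex}\label{ex1}{\rm
Consider Case I. The state $(x,y)$ consists of log income $y\in\mathbb R$ and cash on hand $x\ge e^y$. The agent consumes $a\in[0,x]$, and $u=a$. The next state is given by
$$y'=\varphi y+\sigma\xi,\qquad x'=\chi(x-a)+e^{y'},$$
where $\xi$ is standard normal, $0\le\varphi<1$ and $\sigma,\chi>0$. Assume that $\beta\chi^{1-\rho}<1$.

Choose $\chi_1>\max\{1,\chi\}$ with $\delta:=\beta\chi_1^{1-\rho}<1$. Since $\E e^{y'}\le e^{\sigma^2/2}x^\varphi$, there is $B>0$ such that $\E x'+B\le\chi_1(x+B)$ on $\K$. Put
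$$\omega=\frac{1-\beta}{1-\delta}(x+B)^{1-\rho}.$$
Jensen's inequality gives $\M\omega\le P\omega\le\chi_1^{1-\rho}\omega$, so (A2) holds. Next,
$$\ell^\theta=(1-\beta)^\theta x^{1-\gamma}\le\psi:=(1-\beta)^\theta e^{(1-\gamma)y},$$
and
$$\frac{P\psi}{\psi}=\exp\left((\gamma-1)(1-\varphi)y+\tfrac12(\gamma-1)^2\sigma^2\right).$$
This gives (A3). If $d$ is small, then $x$ is small, and so $y\le\log x$ is very negative. The last ratio tends to zero as $y\to-\infty$, so (B2) holds. By Theorem \ref{t2}, equation (\ref{bell}) has exactly one non-negative Borel solution with $\sup v/(1+x)<\infty$. Value iteration started at zero converges to it pointwise.

Suppose that some weight $\omega'$ satisfied (A2) together with $\ell\ge m\omega'$, $m>0$. Then $\M\ell/\ell$ would be bounded. But at $x=e^y$ this ratio is at least $(P\psi/\psi)^{1/\theta}$, which tends to infinity as $y\to-\infty$. So there is no such weight.

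Now replace the utility by $u=\min\{a,1\}$. Take $\omega\equiv1$, $\delta=\beta$ and $\psi=(1-\beta)^\theta(1+e^{(1-\gamma)y})$. Since $0\le\varphi<1$, for each $c>0$ there is $b$ with $P\psi\le c\psi+b$. Hence (B3) holds and $T$ is a contraction, although $\M\ell/\ell$ is still unbounded.}
\end{ex}

\subsection{One Bellman solution and several recursive utilities}

For $\theta>0$, Ja\'skiewicz and Nowak (2024) also show that each stationary policy has a single recursive utility. In Case II this remains true under (C2), by Lemmas \ref{l2} and \ref{l4}$(a)$ applied to two utility processes of the same policy. In Case I it can fail, and this is the reason for the wording of Definition \ref{dopt}.

\begin{ex}{\rm
Consider Case I with $S=\{0,*\}$ and $\omega\equiv1$. The state $*$ is absorbing and has reward $1-\beta$. In state $0$, action 1 has reward zero. It stays at $0$ with probability $\alpha\in(0,\beta^k)$ and otherwise leads to $*$. Under this action, the value $w$ at state $0$ satisfies
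$$w=\beta(\alpha w^\theta+1-\alpha)^{1/\theta}.$$
This equation has the root $0$ and a root $w_1\in(0,1)$. Let action 2 have reward $(1-\beta)w_1/2$ and stay at $0$. Then $\ell$ is bounded away from zero, so Theorem \ref{t3} applies. We have $w_*(0)=w_1$, and $f_*$ uses action 1. Thus the Bellman equation has one bounded solution, while the optimal policy has more than one recursive utility.}
\end{ex}

\section{Conclusions}\label{concl}

Under (A1)--(A3), and for $\rho$ and $\gamma$ on opposite sides of one, condition (C1) is necessary and sufficient for the Epstein-Zin Bellman equation to have a unique solution of finite weighted norm. This covers the two parameter regions left open by Ja\'skiewicz and Nowak (2024). In contrast to their four cases, some restriction near the boundary cannot be avoided. Condition (C2) is the weakest one that ensures uniqueness for all larger history-dependent rewards of the same growth. It follows from a series test with optimal exponents, or from a drift inequality imposed only near the boundary. A geometric rate of convergence has been proved only under the global drift inequality (B3), which makes the Bellman operator a Banach contraction. The limiting cases $\gamma=1$ and $\rho=1$ are not treated here.

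\section*{References}
\begin{description}
\item Aliprantis, C.D., Border, K.C., 2006. Infinite Dimensional Analysis: A Hitchhiker's Guide. Springer.
\item Bansal, R., Yaron, A., 2004. Risks for the long run: a potential resolution of asset pricing puzzles. J. Finance 59, 1481--1509.
\item Bertsekas, D.P., Shreve, S.E., 1978. Stochastic Optimal Control: The Discrete Time Case. Academic Press.
\item Bloise, G., Le Van, C., Vailakis, Y., 2024. Do not blame Bellman: it is Koopmans' fault. Econometrica 92, 111--140.
\item Bloise, G., Vailakis, Y., 2018. Convex dynamic programming with (bounded) recursive utility. J. Econom. Theory 173, 118--141.
\item Borovi\v{c}ka, J., Stachurski, J., 2020. Necessary and sufficient conditions for existence and uniqueness of recursive utilities. J. Finance 75, 1457--1493.
\item Brown, L.D., Purves, R., 1973. Measurable selections of extrema. Ann. Statist. 1, 902--912.
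\item Du, Y., 1990. Fixed points of increasing operators in ordered Banach spaces and applications. Applicable Analysis 38, 1--20.
\item Dumas, B., Uppal, R., Wang, T., 2000. Efficient intertemporal allocations with recursive utility. J. Econom. Theory 93, 240--259.
\item Epstein, L.G., Zin, S.E., 1989. Substitution, risk aversion, and the temporal behavior of consumption and asset returns: a theoretical framework. Econometrica 57, 937--969.
\item Gaffney, M.P., 1954. A special Stokes's theorem for complete Riemannian manifolds. Ann. of Math. 60, 140--145.
\item Geoffard, P.-Y., 1996. Discounting and optimizing: capital accumulation problems as variational minmax problems. J. Econom. Theory 69, 53--70.
\item Hairer, M., Mattingly, J.C., 2011. Yet another look at Harris' ergodic theorem for Markov chains. In: Seminar on Stochastic Analysis, Random Fields and Applications VI. Birkh\"auser, 109--117.
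\item Hansen, L.P., Scheinkman, J.A., 2012. Recursive utility in a Markov environment with stochastic growth. Proc. Nat. Acad. Sci. U.S.A. 109, 11967--11972.
\item Huang, X., Keller, M., Masamune, J., Wojciechowski, R.K., 2013. A note on self-adjoint extensions of the Laplacian on weighted graphs. J. Funct. Anal. 265, 1556--1578.
\item Ja\'skiewicz, A., Nowak, A.S., 2024. Stochastic dynamic programming under recursive Epstein-Zin preferences. arXiv preprint, October 2024.
\item Ja\'skiewicz, A., Nowak, A.S., 2026. On the Bellman equation in recursive stochastic dynamic programming with the CES aggregator. arXiv:2607.23475.
\item Kreps, D.M., Porteus, E.L., 1978. Temporal resolution of uncertainty and dynamic choice theory. Econometrica 46, 185--200.
\item Marinacci, M., Montrucchio, L., 2010. Unique solutions for stochastic recursive utilities. J. Econom. Theory 145, 1776--1804.
\item Montrucchio, L., Stanca, L., 2026. Uniqueness of recursive utility with unbounded consumption and non-expected utility. arXiv:2610.03157.
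\item Peng, C., Stachurski, J., Yeh, C.-H., 2026. A general theory of dynamic programming under long run discount conditions. arXiv:2612.38181.
\item Ren, G., Stachurski, J., 2020. Dynamic programming with recursive preferences: optimality and applications. arXiv:1812.05748.
\item Ren, G., Stachurski, J., 2021. Dynamic programming with value convexity. Automatica 130, 109641.
\item Sch\"al, M., 1975. Conditions for optimality in dynamic programming and for the limit of $n$-stage optimal policies to be optimal. Z. Wahrsch. Verw. Gebiete 32, 179--196.
\item Thompson, A.C., 1963. On certain contraction mappings in a partially ordered vector space. Proc. Amer. Math. Soc. 14, 438--443.
\end{description}

\end{document}
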